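\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lf}{\lambda^{\mathrm{free}}_{N,k}}
\newcommand{\lo}{\lambda^{\mathrm{old}}_{N,k}}
\newcommand{\leqs}{\lambda^{\mathrm{eq}}_{N,k}}

\title{Stability thresholds for a line distribution network\\
that charges at most $k$ vehicles at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electric vehicles arrive at equal Poisson rates at $N$ stations on a uniform resistive line. Their charging requirements are exponential and unknown to the operator, and the relative voltage drop may not exceed a fixed $\Delta\le 1/2$. We ask what fraction of the maximal stable arrival rate is lost if only $k$ vehicles may charge at the same time. Under the Linearized Distflow model nothing is lost, even for $k=1$. Under the Distflow model we find three different answers as $k\to\infty$ and $N/k\to\infty$. If the $k$ vehicles are chosen freely, the smallest loss is asymptotic to $A(\Delta)/k^2$. If the $k$ oldest vehicles receive equal power, the loss is asymptotic to $B(\Delta)/k$. Both constants are explicit. If the $k$ oldest vehicles are charged and the power is divided among them as well as possible, the loss has exact order $(\ln k)^2/k^2$. A dyadic rule that looks only at these $k$ vehicles attains this order, and knowing all future arrivals does not improve it.
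\end{abstract}

\section{Introduction}
Voltage limits cap the rate at which a feeder can charge electric vehicles (EVs). Christianen, Cruise, Janssen, Shneer, Vlasiou and Zwart \cite{source} computed this cap for a line with $N$ charging stations. They obtained thresholds $\lambda_N^L$ and $\lambda_N^D$ for the arrival rate per station, under the Linearized Distflow and the Distflow model respectively. Both are of order $N^{-2}$, and they differ by a few percent at realistic voltage drops.

The threshold $\lambda_N^D$ belongs to an operating point at which all $N$ stations draw a very small power at once. An operator may prefer to run a limited number $k$ of charging sessions, and to admit vehicles in order of arrival. How much of the threshold survives?

Under the Linearized Distflow model all of it does, because the feasible allocations form a simplex. Under the Distflow model, a load concentrated at a few points causes extra line losses, which time sharing cannot recover. We determine their effect in the model of \cite{source}, for $k\to\infty$ and $N/k\to\infty$. The relative loss of threshold is of order $k^{-2}$ if the $k$ EVs are chosen freely (Theorem \ref{thm:free}), and of order $k^{-1}$ if the $k$ oldest EVs receive equal power (Theorem \ref{thm:eq}).

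Our main result, Theorem \ref{thm:old}, concerns the best division of power among the $k$ oldest EVs, when charging requirements are not known in advance. Here two aims conflict. To keep the load even now, an EV with few neighbors should get more power. To keep the admitted EVs spread out later, it should get less. We show that the best compromise loses a fraction of exact order $(\ln k)^2/k^2$.

\paragraph{Stability and power flow models}
Carvalho et al.\ \cite{CBGK} observed a critical arrival rate in simulations of EV charging, and Aveklouris et al.\ \cite{AVZ} developed a fluid approximation. The comparison in \cite{source} was continued by an asymptotic study of the voltage recursion \cite{EF} and by simulation \cite{sim}. The feasible demands of a resistive network form a convex set, whose supporting half-spaces are described in \cite{JDS}. Our starting point is an exact formula for the slack in one such half-space, obtained by the classical ground state substitution. We know of no earlier result on the Distflow threshold with a bounded number of sessions.

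\paragraph{Limited sharing}
Serving the $k$ oldest jobs at equal rates is known as limited processor sharing \cite{ZDZ}. With a server of fixed speed, stability does not depend on $k$. Our situation is closer to head-of-line blocking in packet switches, where the throughput grows with the size of a window at the front of the queue \cite{HK}. We prove stability with two standard tools, the MaxWeight policy \cite{TE} and the mean drift criterion \cite{Neuts}.

\paragraph{Quantization and matching}
The constant in Theorem \ref{thm:free} has the form of Bennett's integral from quantization theory \cite{Bennett}. The closest relative of Theorem \ref{thm:old} is Kanoria's dynamic matching model \cite{Kanoria}, in which $k$ supply points are kept and each matched point is replaced by a uniform one. On an interval, his bounds on the mean matching distance have orders $\ln k/k$ and $(\ln k)^2/k$. We borrow his idea of a dyadic hierarchy, but use a smooth splitting rule, for which we prove a mean square estimate with the right power of the logarithm. Our converse treats the order of arrival as a second coordinate and applies the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Shor \cite{Shor} used planar matching in this way for on-line bin packing.

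Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Sections \ref{sec:free}--\ref{sec:old} prove the three theorems. The lemmas on power flow and on stability are proved in Appendices \ref{app:flow} and \ref{app:stab}.

\paragraph{Notation}
The norm of $L^2[0,1]$ is $\|\cdot\|$, and integrals without limits are over $[0,1]$. A \emph{load} is a non-negative measure $\mu$ on $[0,1)$ with finite support. We put $F_\mu(t)=\mu[0,t]$ and $g_\mu(t)=F_\mu(t)-t$. The letter $C$ denotes positive constants that depend only on $\Delta$ and may change from line to line.

\section{Model description}\label{sec:model}
We recall the model of \cite{source}, add the limit on the number of sessions, and then quantify the cost of an uneven load.

\subsection{Queuing model}
The stations are numbered $0,\dots,N-1$ from the far end of the line, and node $N$ is the root. EVs arrive in a Poisson stream of rate $N\lambda$. The $i$th EV carries an independent uniform \emph{label} $t_i\in[0,1)$ and parks at station $\lfloor Nt_i\rfloor$, so every station has arrival rate $\lambda$. We call $\underline t_i=\lfloor Nt_i\rfloor/N$ its \emph{position}, and write $m_N$ for the law of a position. Charging requirements are independent $\mathrm{Exp}(1)$ variables, and an EV leaves once it is charged. The vector of queue lengths is $\mathbf X(\tau)$, with sum $|\mathbf X(\tau)|$, and the system starts empty.

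A \emph{policy} assigns power to the EVs that are present. It may use independent randomization and the arrival times and labels of all EVs, including future ones. It learns about the requirements only by observing departures. An EV therefore leaves with an intensity equal to its power. A policy is \emph{stable} if $\E|\mathbf X(\tau)|=o(\tau)$ as $\tau\to\infty$. Our converses hold for this weak notion, and the policies that we construct yield positive recurrent Markov processes.

\subsection{Power flow models}
Each edge has resistance $r$. Fix $\Delta\in(0,\frac12]$ and put $c=1/(1-\Delta)\in(1,2]$. If station $j$ draws power $p_j$, the Distflow voltages are
\begin{equation}\label{eq:rec}
V_0=1,\qquad V_1=1+rp_0,\qquad V_{j+1}=2V_j-V_{j-1}+rp_j/V_j ,
\end{equation}
and the allocation is feasible if $V_N\le c$. The largest $\lambda$ for which $(\lambda,\dots,\lambda)$ is feasible is $\lambda_N^D$. The Linearized Distflow constraint is $2r\sum_j(N-j)p_j\le c^2-1$, with threshold $\lambda_N^L=(c^2-1)/(rN(N+1))$. Unless we say otherwise, policies must respect the Distflow constraint.

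We represent an allocation by the load $\mu=rN\sum_jp_j\delta_{j/N}$, and we measure time in units of $rN$. Then EVs arrive at total rate $\hat\lambda=rN^2\lambda$ and leave position $t$ at rate $\mu\{t\}$. For any load $\mu$, define $U_\mu$ on $[0,1]$ by
\begin{equation}\label{eq:U}
U_\mu(t)=1+\int_{[0,t]}\frac{t-x}{U_\mu(x)}\,\mu(dx).
\end{equation}
Summing \eqref{eq:rec} twice shows that $V_j=U_\mu(j/N)$. Accordingly, we call $\mu$ \emph{feasible} if $U_\mu(1)\le c$.

\begin{lemma}\label{lem:down}
If $\mu'\le\mu$ are loads on the stations and $\mu$ is feasible, then so is $\mu'$.
\end{lemma}

For a load $\nu\ne0$, let $T(\nu)$ be the least $T>0$ for which $\nu/T$ is feasible. This is the time needed to deliver the energies $\nu$ at constant powers. By continuity $U_{\nu/T(\nu)}(1)=c$, so \eqref{eq:U} gives
\begin{equation}\label{eq:Tb}
\frac{1}{c(c-1)}\int F_\nu\,dt\le T(\nu)\le\frac1{c-1}\int F_\nu\,dt .
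\end{equation}
In this notation $rN^2\lambda_N^D=1/T(m_N)$.

\subsection{The cost of an uneven load}
Let $f_0$ solve $f_0f_0''=1$ with $f_0(0)=1$ and $f_0'(0)=0$, and put
\[
a=\frac\pi2\operatorname{erfi}^2\big(\sqrt{\ln c}\big),\qquad V(t)=f_0(t\sqrt a).
\]
It is shown in \cite{source} that $VV''=a$, that $V(1)=c$, and that $rN^2\lambda_N^D\to a$. Define
\begin{equation}\label{eq:w}
v=\frac{V'}{V},\qquad \kappa=\frac1{v(1)}-1,\qquad w(t)=1-(\kappa+t)v(t),\qquad W=\frac{w}{V^2}.
\end{equation}
The function $w$ acts as a price for energy delivered at position $t$. The \emph{waste} of a load is
\[
\D(\mu)=1-\frac2a\int w\,d\mu .
\]

\begin{lemma}\label{lem:id}
We have $\kappa>0$ and $\int w\,dt=\frac12$, and $w$ decreases strictly from $1$ to $0$. For a load $\mu$, put $h=U_\mu/V$ and $q=V^2h'$, with right derivatives. Then $q'=-ah$ between the atoms of $\mu$, and
\begin{align}
F_\mu(t)&=h(t)q(t)+\int_0^t\big(ah^2-V^2h'^2\big)\,dx,\label{eq:F}\\
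\D(\mu)&=(\kappa+1)\big(1-h(1)^2\big)+\frac2a\int Wq^2\,dt.\label{eq:D}
\end{align}
If $\mu$ is feasible, then $0\le\D(\mu)\le1$ and
\begin{equation}\label{eq:coer}
\int_0^{1/2}|F_\mu(t)-at|\,dt\le C\sqrt{\D(\mu)} .
\end{equation}
\end{lemma}

Next we expand $T$ around the uniform density. For $g\in L^2[0,1]$, let $e_g$ solve
\begin{equation}\label{eq:lin}
V^2(t)e'(t)+2a\int_0^te\,dx=a\Big(g(t)+2t\int w'g\,dx\Big),\qquad e(0)=0 .
\end{equation}
This is a Volterra equation for $e'$ with a bounded kernel, so $e'$ depends boundedly in $L^2$ on the right-hand side. We can write $V^2e_g'=a(g+Kg)$, where $Kg(t)=2t\int w'g-2\int_0^te_g$. The operator $K$ is compact by the Arzel\`a--Ascoli theorem. Put
\[
\Q(g)=\frac2a\int wV^2e_g'^2\,dt=2a\int W(g+Kg)^2\,dt .
\]
Then $\sqrt\Q$ is a seminorm and $\Q(g)\le C\|g\|^2$.

\begin{lemma}\label{lem:exp}
Uniformly over loads $\nu\neq0$ of total mass at most $2$,
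\[
aT(\nu)=2\int w\,d\nu+\Q(g_\nu)+O(\|g_\nu\|^3).
\]
\end{lemma}

Since $\|g_{m_N}\|\le1/N$ and $w$ decreases, it follows that
\begin{equation}\label{eq:mN}
aT(m_N)=\bar w_N+O(N^{-2}),\qquad\text{where}\quad 1\le\bar w_N:=2\int w\,dm_N\le1+\frac2N .
\end{equation}

\section{Main results}\label{sec:main}
We compare three thresholds $\leqs\le\lo\le\lf$. Each is the supremum of the rates $\lambda$ at which some policy in a given class is stable.
\begin{itemize}
\item For $\lf$, at most $k$ EVs receive power at any time.
\item For $\lo$, only the $k$ oldest EVs in the system may receive power. We call these EVs \emph{admitted}.
\item For $\leqs$, the admitted EVs all receive the same power, as large as is feasible.
\end{itemize}
Before stating the theorems, we give one necessary and one sufficient condition for stability. Let $\mu_\tau$ be the load at time $\tau$.

\begin{lemma}\label{lem:nec}
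If a policy is stable at rate $\lambda$, then $\bar\D=\lim_{\tau\to\infty}\tau^{-1}\E\int_0^\tau\D(\mu_z)\,dz$ exists, and
\[
1-\lambda/\lambda_N^D\ge\bar\D-CN^{-2}.
\]
\end{lemma}

A \emph{window rule} is a policy of the following kind. Each EV has a mark in a finite set. The mark is a function of the label and determines the station. The admitted EVs get positive shares that sum to one, where the share of an EV depends only on its own mark and on the multiset of admitted marks. The shares define a probability measure $\nu$ on the positions, and the rule applies the load $\nu/T(\nu)$.

The \emph{replacement chain} of the rule is a discrete-time chain on multisets of $k$ marks. In each step it removes one EV, chosen according to the shares, and adds one with a fresh uniform label. This chain is irreducible.

\begin{lemma}\label{lem:suf}
Let $\nu\ne0$ be a random load on the stations, with mass at most $2$ and $\E\nu=m_N$. Put $\lambda[\nu]=1/(rN^2\E T(\nu))$. Then
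\begin{equation}\label{eq:gap}
\frac{\lambda_N^D}{\lambda[\nu]}-1=\frac{\E\Q(g_\nu)+O(\E\|g_\nu\|^3+N^{-2})}{aT(m_N)} .
\end{equation}
\begin{enumerate}
\item If $\nu$ has at most $k$ atoms, then $\lf\ge\lambda[\nu]$.
\item For a window rule, the measure $\nu$ of the stationary replacement chain satisfies $\E\nu=m_N$. The rule is stable for $\lambda<\lambda[\nu]$ and unstable for $\lambda>\lambda[\nu]$.
\end{enumerate}
\end{lemma}

\subsection{Free choice of the vehicles}
\begin{theorem}\label{thm:free}
Fix $\Delta\in(0,\frac12]$. As $k\to\infty$ and $N/k\to\infty$,
\[
1-\frac{\lf}{\lambda_N^D}\sim\frac{A(\Delta)}{k^2},\qquad A(\Delta)=\frac a6\Big(\int W^{1/3}\,dt\Big)^3 .
\]
\end{theorem}

\subsection{Order of arrival with equal power}
For $x,t\in[0,1]$, put
\[
e_x(t)=-w(x)\,t\,v(t)+\one_{\{t\ge x\}}\big(w(x)v(t)-v(x)w(t)\big).
\]
\begin{theorem}\label{thm:eq}
Fix $\Delta\in(0,\frac12]$. For all $N$ and $k$ we have $\leqs=\lambda[k^{-1}\sum_{i=1}^k\delta_{\underline t_i}]$. As $k\to\infty$ with $N\ge k$,
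\[
1-\frac{\leqs}{\lambda_N^D}\sim\frac{B(\Delta)}{k},\qquad B(\Delta)=\frac2a\iint w(t)V(t)^2e_x'(t)^2\,dt\,dx>0 .
\]
\end{theorem}

\subsection{Order of arrival with the best division of power}
For $k\ge2$, the \emph{dyadic rule} is the following window rule. Put
\[
J=\lceil\log_2k\rceil,\qquad\theta=132J,\qquad\phi(n)=\frac{n}{n+\theta}.
\]
A \emph{cell} of generation $j\in\{0,\dots,J\}$ is a half-open dyadic interval $I\subseteq[0,1)$ of length $2^{-j}$. Let $n_I$ count the admitted EVs with label in $I$. The cell $[0,1)$ has share one. A non-empty cell of generation $j<J$ divides its share between its halves $I'$ and $I''$ in the ratio $\phi(n_{I'}):\phi(n_{I''})$. Empty cells have share zero. A cell of generation $J$ divides its share equally among its EVs. The mark of an EV consists of its station and its cell of generation $J$.

\begin{theorem}\label{thm:old}
Fix $\Delta\in(0,\frac12]$. There are $C$ and $k_0$, depending only on $\Delta$, such that for all $N\ge k\ge k_0$,
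\[
\frac1C\,\frac{(\ln k)^2}{k^2}\le1-\frac{\lo}{\lambda_N^D}\le C\,\frac{(\ln k)^2}{k^2}.
\]
The threshold of the dyadic rule satisfies the same bounds.
\end{theorem}

\subsection{Comparison of the thresholds}
Under the Linearized Distflow model, charging only the oldest EV at full power gives an M/G/1 queue with traffic intensity $\lambda/\lambda_N^L$. Hence nothing is lost in any of the three classes. Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Class of policies & Linearized Distflow & Distflow\\
\midrule
any $k$ EVs & $0$ & $\sim A(\Delta)/k^2$\\
$k$ oldest EVs, best division & $0$ & $\Theta\big((\ln k)^2/k^2\big)$\\
$k$ oldest EVs, equal power & $0$ & $\sim B(\Delta)/k$\\
\bottomrule
\end{tabular}
\caption{Relative loss of threshold as $k\to\infty$ and $N/k\to\infty$.}\label{tab}
\end{table}

At realistic voltage drops the losses are modest, as is the gap between the two power flow models. For $k=1$ we have $T(\delta_t)=(1-t)/(c-1)$, and all three thresholds equal $2(c-1)/(rN(N+1))$. On a long line this is a loss of about $1.8\%$ for $\Delta=0.1$ and $13\%$ for $\Delta=\frac12$. As $\Delta\to0$ we have $a\sim2\Delta$, $W\to1-t$ and $e_x'/a\to\one_{\{t\ge x\}}-2(1-x)t$. This gives $A\sim9\Delta/64$ and $B\sim8\Delta/45$.

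Theorem \ref{thm:old} determines an order of magnitude and not a leading constant. We have not optimized $\theta$, so our bound for the dyadic rule improves on equal power only for very large $k$.

\section{Proof of Theorem \ref{thm:free}}\label{sec:free}
We first show that every feasible load with $k$ atoms has a certain minimal waste. We then match this bound with a randomly shifted grid.

\subsection{Lower bound on the loss}
By Lemma \ref{lem:nec} and $N^{-2}=o(k^{-2})$, it suffices to show that $\D(\mu)\ge(A-o(1))/k^2$, uniformly over feasible $\mu$ with at most $k$ atoms. We may assume $\D(\mu)\le A/k^2$.

Fix an integer $m\ge2$. Feasibility means $h(1)\le1$, so $\D(\mu)\ge\frac2a\int Wq^2$ by \eqref{eq:D}. On $[0,1-1/m]$ the weight $W$ is bounded below. Since $h(0)=1$, we get $h=1+o(1)$ uniformly on this interval.

Cut the interval at the multiples of $1/m$ and at the atoms of $\mu$. This gives at most $k+m$ pieces, with lengths $\ell_i$ and right endpoints $x_i$. Inside each piece $q'=-a+o(1)$, so the integral of $q^2$ over the piece is at least $(a^2-o(1))\ell_i^3/12$. As $W$ decreases, H\"older's inequality yields
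\[
\D(\mu)\ge\Big(\frac a6-o(1)\Big)\sum_iW(x_i)\ell_i^3\ge\frac{a/6-o(1)}{(k+m)^2}\Big(\sum_iW(x_i)^{1/3}\ell_i\Big)^3 .
\]
The last sum is at least $m^{-1}\sum_{j=1}^{m-1}W(j/m)^{1/3}$. Now let $k\to\infty$, and then $m\to\infty$.

\subsection{Upper bound on the loss}
Fix a smooth positive probability density $\rho$ on $[0,1]$, with distribution function $\chi$. Error terms in this subsection may depend on $\rho$. Let $\xi$ be uniform on $(0,1)$, and put
\[
x_i=\chi^{-1}\Big(\frac{i+\xi}k\Big),\qquad \nu_0=\sum_{i=0}^{k-1}\frac{\delta_{x_i}}{k\rho(x_i)} .
\]
A change of variables shows that $\E\nu_0$ is Lebesgue measure. Let $b(x)=\frac12-(x-\lfloor x\rfloor)$. Integration by parts gives
\[
kg_{\nu_0}(t)=\int_{(0,t]}\frac{d\,b(k\chi(x)-\xi)}{\rho(x)}=\gamma_k(t)-\frac{b(-\xi)}{\rho(0)}+O(1/k),\qquad\gamma_k(t)=\frac{b(k\chi(t)-\xi)}{\rho(t)} .
\]
Obtain $\nu$ by moving each atom $x_i$ to $\lfloor Nx_i\rfloor/N$. Then $\E\nu=m_N$, the mass of $\nu$ is $1+O(1/k)$, and $\|g_\nu-g_{\nu_0}\|^2=O(1/(kN))=o(k^{-2})$.

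For each $\xi$ we have $\gamma_k\to0$ weakly in $L^2$, so $\|K\gamma_k\|\to0$. Also $\int W\gamma_k^2\to\frac1{12}\int W\rho^{-2}$. By bounded convergence,
\[
\limsup k^2\,\E\Q(g_\nu)\le\Big[\Big(\frac a6\int W\rho^{-2}\,dt\Big)^{1/2}+\frac C{\rho(0)}\Big]^2 .
\]
Take $\rho$ proportional to $(W+\varepsilon)^{1/3}$ plus a smooth non-negative bump of mass $\varepsilon$ that equals $1/\varepsilon$ at $0$. As $\varepsilon\to0$, the right-hand side has upper limit at most $A$. Since $\|g_\nu\|^3=O(k^{-3})$, Lemma \ref{lem:suf} completes the proof.\qed

\section{Proof of Theorem \ref{thm:eq}}\label{sec:eq}
Equal power is a window rule whose replacement chain removes a uniformly chosen EV. The law of $k$ independent positions is stationary for this chain. Lemma \ref{lem:suf} therefore gives $\leqs=\lambda[\nu]$ with $\nu=k^{-1}\sum_{i\le k}\delta_{\underline t_i}$.

Put $g_x(t)=\one_{\{t\ge x\}}-t$ and $g=k^{-1}\sum_{i\le k}g_{t_i}$. For fixed $t$, the variable $k(g_\nu(t)-g(t))$ is binomial with success probability at most $1/N$. The variable $kF_\nu(t)$ is binomial with success probability within $1/N$ of $t$. For $N\ge k$ it follows that $\E\|g_\nu-g\|^2=O(k^{-2})$ and $\E\|g_\nu\|^4=O(k^{-2})$. The $g_{t_i}$ are independent and centered, so
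\[
\E\Q(g_\nu)=\frac1k\int\Q(g_x)\,dx+O(k^{-3/2}),\qquad\E\|g_\nu\|^3=O(k^{-3/2}).
\]
By \eqref{eq:gap}, it remains to check that $e_{g_x}=e_x$.

Since $\int w'g_x=\frac12-w(x)$, the right-hand side of \eqref{eq:lin} is $a(\one_{\{t\ge x\}}-2w(x)t)$. Let $\mathcal Le=(V^2e')'+2ae$. From $V^2v'=a-V'^2$ we get $\mathcal Lv=0$, and \eqref{eq:omega} gives $\mathcal Lw=0$. Hence $tv=1-w-\kappa v$ satisfies $\mathcal L(tv)=2a$. It vanishes at $0$ together with its derivative. The Wronskian $V^2(v'w-vw')$ is constant and equals $a$. Thus $e_x$ is continuous, $V^2e_x'$ jumps by $a$ at $x$, and $\mathcal Le_x=-2aw(x)$ elsewhere. This is \eqref{eq:lin}. The jump also shows that $B>0$.\qed

\section{Proof of Theorem \ref{thm:old}}\label{sec:old}
Sections \ref{sub:chain} and \ref{sub:up} analyze the dyadic rule. Sections \ref{sub:test} and \ref{sub:low} show that no policy has a loss of smaller order.

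\subsection{The replacement chain of the dyadic rule}\label{sub:chain}
The cell counts in the replacement chain form an irreducible Markov chain of their own, which we take to be stationary. Write $s_I|I|$ for the share of cell $I$. Let $\bar F$ be the distribution function with density $s_I$ on each cell $I$ of generation $J$, and put $\bar g(t)=\bar F(t)-t$ on $[0,1]$.

\begin{proposition}\label{prop:chain}
We have $\E\|\bar g\|^2\le C\theta^2/k^2$, with an absolute constant $C$.
\end{proposition}

\begin{proof}
Put $Z_I=1-\phi(n_I)=\theta/(n_I+\theta)$. For a cell $I$ with left half $I'$ and right half $I''$, we drop the index $I$ and define
\[
\bar Z=\frac{Z_{I'}+Z_{I''}}2,\qquad\zeta=\frac{Z_{I''}-Z_{I'}}2,\qquad\beta=1-\bar Z,\qquad u=\frac\zeta\beta,
\]
with $u=0$ if $I$ is empty. Then $|\zeta|\le|u|\le1$ and $|\zeta|\le\bar Z$. The rule says that
\[
s_{I'}=s(1+u),\qquad s_{I''}=s(1-u).
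\]
The harmonic mean of $Z_{I'}$ and $Z_{I''}$ depends only on $n_I$:
\begin{equation}\label{eq:H}
H:=\bar Z-\frac{\zeta^2}{\bar Z}=\frac{2\theta}{n_I+2\theta}=\frac{2Z}{1+Z}.
\end{equation}
Let $\E_j$ denote the stationary expectation, averaged over the cells of generation $j$. Call $I$ \emph{crowded} if $n_I>2\theta$, that is, if $Z<\frac13$, and \emph{sparse} otherwise. The parent of a crowded cell is crowded.

\emph{Step 1: balance.} Let $n_I^-$ be the count after the removal and before the addition. For any function $\gamma$, the mean of $\sum_{i=1}^{n_I}\gamma(i)$ falls by $|I|\,\E[s\gamma(n_I)]$ at the removal. It rises by $|I|\,\E\gamma(n_I^-+1)$ at the addition. By stationarity these amounts are equal. As $n_I\le n_I^-+1\le n_I+1$, every non-increasing $\gamma$ satisfies
\begin{equation}\label{eq:bal}
0\le\E[(1-s)\gamma(n_I)]\le\E[\gamma(n_I)-\gamma(n_I+1)] .
\end{equation}
The average of $(1-s)Z$ over the two halves of $I$ is $(1-s)\bar Z+su\zeta=(1-s)H+\Xi$, where
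\[
\Xi=su\zeta+(1-s)\zeta^2/\bar Z .
\]
Apply the left inequality in \eqref{eq:bal} to $H$ on $I$, and the right inequality to $Z$ on its halves. This gives
\begin{equation}\label{eq:Xi}
\E_j\Xi\le\theta^{-1}\E_{j+1}Z^2,\qquad0\le j<J .
\end{equation}

\emph{Step 2: a pointwise bound.} Let $\eta(s)=s\ln s-s+1\ge0$. Put $R=su^2+(1-s)_+\zeta^2$ on crowded cells and $R=\zeta^2$ on sparse cells. In both cases $R\ge\zeta^2$. We claim that
\begin{equation}\label{eq:point}
\Xi\ge\tfrac5{18}R-\eta(s)\one_{\mathrm{crowded}} .
\end{equation}
On a sparse cell, $\bar Z\ge H\ge\frac12\ge\beta$. Hence $su\zeta\ge s\zeta^2/\bar Z$ and $\Xi\ge\zeta^2/\bar Z\ge R$.

On a crowded cell, subadditivity of $\phi$ gives $\beta\ge\phi(n_I)/2\ge\frac13$. If $s\le1$, then $\Xi\ge\beta su^2+(1-s)\zeta^2\ge R/3$. If $s>1$, then $\eta''\ge1/s$ on $[1,s]$, and so
\[
(s-1)\frac{\zeta^2}{\bar Z}\le(s-1)|\zeta|\le\frac{s\zeta^2}2+\frac{(s-1)^2}{2s}\le\frac{s\zeta^2}2+\eta(s).
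\]
Therefore $\Xi\ge(\beta-\beta^2/2)su^2-\eta(s)\ge\frac5{18}R-\eta(s)$. This proves \eqref{eq:point}.

\emph{Step 3: entropy.} The average of $\eta(s)$ over the two halves of $I$ is
\[
\eta(s)+s\sum_{m\ge1}\frac{u^{2m}}{2m(2m-1)}\le\eta(s)+su^2\ln2 .
\]
Crowded cells have crowded parents, and $\eta(s)=0$ in generation $0$. By induction,
\[
\E_j[\eta(s)\one_{\mathrm{crowded}}]\le\ln2\sum_{i<j}\E_iR .
\]
Define
\[
Y=\sum_{j<J}4^{-j}\E_jR,\qquad M_j=4^{-j}\E_jZ^2,\qquad M=\max_{0\le j\le J}M_j .
\]
Multiply \eqref{eq:Xi} by $4^{-j}$ and sum over $j$. Using \eqref{eq:point} and $\sum_{j>i}4^{-j}=4^{-i}/3$, we obtain
\[
\Big(\frac5{18}-\frac{\ln2}3\Big)Y\le\frac{4J}\theta M=\frac M{33}.
\]
The bracket exceeds $1/22$, so $Y\le\frac23M$.

\emph{Step 4: closing the estimate.} By \eqref{eq:H}, $\bar Z^2-H^2=(\bar Z+H)\zeta^2/\bar Z\le2\zeta^2$. The average of $Z^2$ over the two halves of $I$ is therefore $\bar Z^2+\zeta^2\le H^2+3R$. The difference $4Z^2-H^2$ is non-negative and increasing in $Z$, and it equals $\frac7{36}$ at $Z=\frac13$. Thus
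\[
M_{j+1}\le M_j+\tfrac34\,4^{-j}\E_jR-\tfrac7{144}\,4^{-j}\E_j\one_{\mathrm{sparse}} .
\]
Summation gives $M\le M_0+\frac34Y\le M_0+\frac12M$. It also gives $\frac7{144}\Pi\le M_0+\frac34Y$ for $\Pi=\sum_{j<J}4^{-j}\E_j\one_{\mathrm{sparse}}$. Consequently
\begin{equation}\label{eq:closed}
M\le2M_0,\qquad Y\le\tfrac43M_0,\qquad\Pi\le42M_0,\qquad\text{where } M_0\le\theta^2/k^2 .
\end{equation}

\emph{Step 5: the discrepancy.} Put $S=\sum_{j<J}4^{-j}\E_j[s^2u^2]$. By considering $s\le4$ and $s>4$ separately, we find
\[
s^2u^2\le4R+16\cdot\one_{\mathrm{sparse}}+\tfrac{16}9(s-1)^2 .
\]
Since $\E_j(s-1)^2=\sum_{i<j}\E_i[s^2u^2]$, this yields $S\le4Y+16\Pi+\frac{16}{27}S$. By \eqref{eq:closed}, $S\le C\theta^2/k^2$.

Finally, $\bar g=\sum_Is_Iu_I\Lambda_I$. Here $I$ runs over the cells of generations below $J$, and $\Lambda_I(t)$ is the distance from $t$ to $\mathbb R\setminus I$, so that $\|\Lambda_I\|^2=|I|^3/12$. Terms belonging to disjoint cells are orthogonal. If $I_1\subsetneq I$, exchange the two halves of $I_1$ by translation. This symmetry of the chain preserves its unique stationary law. It reverses the sign of $u_{I_1}$ and fixes $s_{I_1}$, $s_I$ and $u_I$. All cross terms therefore have mean zero, and $\E\|\bar g\|^2=S/12$.
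\end{proof}

\subsection{Upper bound on the loss}\label{sub:up}
Let $\nu$ be the stationary measure of shares. The position of an EV is within $\delta=2^{-J}+1/N\le2/k$ of every point in its cell of generation $J$. Hence $\bar F(t-\delta)\le F_\nu(t)\le\bar F(t+\delta)$, which implies $\|g_\nu\|\le2\|\bar g\|+\delta$. Proposition \ref{prop:chain} gives $\E\|g_\nu\|^2\le C(\ln k)^2/k^2$. Since $\|g_\nu\|\le1$, Lemma \ref{lem:suf} shows that the threshold of the dyadic rule is at least $\lambda_N^D(1-C(\ln k)^2/k^2)$.

\subsection{Test functions from planar matching}\label{sub:test}
We use the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} in the following form. For $n\ge2$ independent uniform points in the unit square, the expected Wasserstein-1 distance between their empirical measure and Lebesgue measure is at least a positive constant times $\sqrt{\ln n/n}$. This follows from the two-sample statement in \cite{AKT} by the triangle inequality.

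\begin{lemma}\label{lem:test}
There is $\gamma_0>0$ such that the following holds for all large $n$. Using the labels $t_1,\dots,t_n$ and independent randomization, one can choose $1$-Lipschitz functions $\psi_1,\dots,\psi_n$ on $[0,1]$ that vanish on $[\frac12,1]$ and satisfy
\[
\int\psi_i\,dt=0,\qquad\|\psi_{i+1}-\psi_i\|_\infty\le\frac1n,\qquad\E\,\frac1n\sum_{i=1}^n\psi_i(t_i)\ge\gamma_0\sqrt{\frac{\ln n}n}.
\]
\end{lemma}

\begin{proof}
Let $x_1<\dots<x_n$ be uniform order statistics, independent of the labels. The points $(x_i,t_i)$ form a uniform sample from the square. Let $\Gamma$ be their empirical measure minus Lebesgue measure, and let $G=[0,1]\times[0,\frac12]$.

With probability at least $\frac12$, at least $n/2$ points lie in $G$. Condition on their number and apply the matching theorem to $G$, which changes distances by a factor of at most two. Kantorovich duality then provides a random $1$-Lipschitz function $f$ on $G$ such that
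\[
\int_Gf=0,\qquad|f|\le2,\qquad\E\,\Gamma(f\one_G)\ge\gamma_1\sqrt{\ln n/n}
\]
for an absolute constant $\gamma_1>0$. We may take $f$ from a countable dense family, so that it is measurable.

Put $f_1(x)=f(x,\frac12)$ and $f_2(x)=\int_0^{1/2}(f(x,t)-f_1(x))\,dt$. Both are $1$-Lipschitz, and $|f_2|\le\frac18$. The function
\[
\tilde f(x,t)=\big(f(x,t)-f_1(x)\big)\one_{\{t\le1/2\}}-8f_2(x)\big(\tfrac12-t\big)_+
\]
is $6$-Lipschitz in each variable. It vanishes for $t\ge\frac12$ and has integral zero in $t$ for every $x$.

It differs from $f\one_G$ by two terms of the form $f_j(x)\varphi(t)$, with $\varphi$ bounded and deterministic. Writing $f_j(x)=f_j(1)-\int_x^1f_j'$, we get
\[
|\Gamma(f_j\otimes\varphi)|\le2|\Gamma(1\otimes\varphi)|+\int|\Gamma(\one_{[0,z]}\otimes\varphi)|\,dz .
\]
The right-hand side has mean $O(n^{-1/2})$. Also $\E|x_i-i/n|=O(n^{-1/2})$. Hence $\psi_i=\tilde f(i/n,\cdot)/6$ has the required properties for large $n$.
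\end{proof}

\subsection{Lower bound on the loss}\label{sub:low}
Consider a policy that charges only admitted EVs and is stable at rate $\lambda$. We may assume $\lambda\ge\lambda_N^D/2$, so that $\hat\lambda\ge(c-1)/2$ by \eqref{eq:Tb}.

Apply Lemma \ref{lem:test} independently to consecutive blocks of $n$ arrivals. This defines $\psi_i$ for all $i\ge1$, independently of the requirements and the arrival times. As $|\psi_i|\le\frac12$,
\[
\|\psi_{i+1}-\psi_i\|_\infty\le1/n+\one_{\{n\mid i\}} .
\]
Let $L=L(\tau)$ be the number of departures up to time $\tau$, and let $i(l)$ be the arrival index of the $l$th EV to leave. We estimate
\[
\Sigma=\E\sum_{l\le L}\psi_l\big(\underline t_{i(l)}\big)
\]
from above and from below.

The test functions may be revealed at time zero without changing the departure intensities. Therefore $\Sigma=\E\int_0^\tau\big(\int\psi_{L(z-)+1}\,d\mu_z\big)dz$. For every $l$ and every feasible $\mu$, integration by parts and \eqref{eq:coer} give
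\[
\int\psi_l\,d\mu=-\int_0^{1/2}\psi_l'(t)\big(F_\mu(t)-at\big)\,dt\le C\sqrt{\D(\mu)} .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:above}
\limsup_{\tau\to\infty}\Sigma/\tau\le C\sqrt{\bar\D}.
\end{equation}

Only admitted EVs can leave, so $i(l)\le l+k-1$. Fix $m$. There are at most $k$ indices $l$ with $l\le m<i(l)$. Hence at most $k$ of the first $m$ arrivals are missing from the first $m$ departures, and there are also at most $k$ indices $l$ with $i(l)\le m<l$. Telescoping gives
\[
\sum_{l\le L}\|\psi_l-\psi_{i(l)}\|_\infty\le2k\sum_{m\le L+k}\|\psi_{m+1}-\psi_m\|_\infty\le\frac{4k(L+k)}n .
\]
At this cost we replace $\psi_l$ by $\psi_{i(l)}$ in $\Sigma$. Replacing positions by labels costs at most $1/N$ per term. What remains is the sum of $\psi_i(t_i)$ over the departed EVs. By stability, its mean differs by $o(\tau)$ from that of the sum over all EVs that have arrived. Lemma \ref{lem:test} now gives
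\begin{equation}\label{eq:below}
\liminf_{\tau\to\infty}\Sigma/\tau\ge\hat\lambda\Big(\gamma_0\sqrt{\frac{\ln n}n}-\frac{4k}n-\frac1N\Big).
\end{equation}
Choose $b\ge1$ with $4/b\le\gamma_0/(2\sqrt{2b})$, and take $n=\lceil bk^2/\ln k\rceil$. Then $k\le n\le2bk^2/\ln k$. As $N\ge k$, the bracket in \eqref{eq:below} is at least
\[
\frac{\gamma_0}{2\sqrt{2b}}\,\frac{\ln k}k-\frac1k .
\]
For large $k$, \eqref{eq:above} and \eqref{eq:below} imply $\bar\D\ge(\ln k)^2/(Ck^2)$. Lemma \ref{lem:nec} and $N\ge k$ complete the proof.\qed

\appendix
\section{Power flow estimates}\label{app:flow}
\subsection{Proof of Lemma \ref{lem:down}}
We adapt the induction used for Lemma 2.2 of \cite{source}. Put $d=U_\mu-U_{\mu'}$. By \eqref{eq:U},
\[
d(t)=f(t)-\int_{[0,t)}\frac{(t-x)\,d(x)}{U_\mu(x)U_{\mu'}(x)}\,\mu'(dx),\qquad f(t)=\int_{[0,t)}\frac{t-x}{U_\mu(x)}\,(\mu-\mu')(dx).
\]
The function $f$ is non-negative and non-decreasing. Suppose that $0\le d\le f$ at all stations before $t$. The integral against $\mu'$ then lies between $0$ and $f(t)(U_\mu(t)-1)$, which is at most $f(t)$ because $c\le2$. Thus $0\le d(t)\le f(t)$. Induction over $t=j/N$ gives $d(1)\ge0$.\qed

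\subsection{Proof of Lemma \ref{lem:id}}
The function $V''=a/V$ decreases strictly, so $\int tV''<\int(1-t)V''=c-1\le1$. Hence $V(1)-V'(1)=1-\int tV''>0$, that is, $\kappa>0$. Clearly $w(0)=1$ and $w(1)=0$. Since $(wV)'=-(\kappa+t)a/V<0$ and $V$ increases, $w$ decreases strictly. Differentiation gives
\begin{equation}\label{eq:omega}
\omega:=-V^2w'=wVV'+a(\kappa+t),\qquad\omega'=2aw .
\end{equation}
As $\omega(0)=a\kappa$ and $\omega(1)=a(\kappa+1)$, we obtain $\int w=\frac12$.

Write $U=U_\mu$. We have $q=U'V-UV'$ and $dU'=d\mu/U$, with the convention $q(0-)=0$. Thus $dq=h^{-1}d\mu-ah\,dt$. Since $h$ is continuous,
\[
d\mu=d(hq)+(ah^2-V^2h'^2)\,dt ,
\]
which is \eqref{eq:F}. Integrate this relation against $w$. We have $\int w\,d(hq)=\int\omega hh'\,dt$ and $aw=\omega'/2$, so
\[
\int w\,d\mu=\tfrac12\big[\omega h^2\big]_0^1-\int Wq^2\,dt .
\]
This is \eqref{eq:D}.

If $\mu$ is feasible, then $h(1)\le1$ and $\frac12\le h\le2$. So $\D(\mu)\ge0$ by \eqref{eq:D}, and $\D(\mu)\le1$ because $w\ge0$. On $[0,\frac12]$ the weight $W$ is bounded below. Therefore $\int_0^{1/2}h'^2\le C\D(\mu)$, and $|h-1|\le C\sqrt{\D(\mu)}$ on this interval. Inserting these bounds in \eqref{eq:F} gives \eqref{eq:coer}.\qed

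\subsection{Proof of Lemma \ref{lem:exp}}
Put $g=g_\nu$, $\varepsilon=\|g\|$ and $\sigma=1/T(\nu)$. All terms in the statement are bounded, so we may assume $\varepsilon\le\frac14$. By \eqref{eq:Tb}, $\sigma$ then lies in a fixed compact subset of $(0,\infty)$.

Let $U=U_{\sigma\nu}$ and $V_\sigma(t)=f_0(t\sqrt\sigma)$. Integration by parts gives
\[
U'(t)-V_\sigma'(t)=\sigma\Big(\frac{g(t)}{U(t)}+\int_0^t\frac{gU'}{U^2}\,dx-\int_0^t\frac{U-V_\sigma}{UV_\sigma}\,dx\Big).
\]
Here $U,V_\sigma\ge1$ and $0\le U'\le2\sigma$. Gronwall's inequality yields $\|U-V_\sigma\|_\infty+\|U'-V_\sigma'\|\le C\varepsilon$. Since $U(1)=f_0(\sqrt a)$ and $f_0'>0$ on $(0,\infty)$, it follows that $|\sigma-a|\le C\varepsilon$. Hence $e=U/V-1$ satisfies $\|e\|_\infty+\|e'\|\le C\varepsilon$.

As $e(1)=0$, \eqref{eq:D} gives $\D(\sigma\nu)=\frac2a\int wV^2e'^2=O(\varepsilon^2)$. The definition of $\D$ reads
\begin{equation}\label{eq:asig}
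\frac a\sigma=2\int w\,d\nu+\frac a\sigma\,\D(\sigma\nu).
\end{equation}
Together with $2\int w\,d\nu=1-2\int w'g$, this shows that $\sigma-a=2a\int w'g+O(\varepsilon^2)$.

Now $F_{\sigma\nu}(t)-at=\sigma g(t)+(\sigma-a)t$. By \eqref{eq:F}, the same function equals $V^2e'+2a\int_0^te$ up to $O(\varepsilon^2)$ in $L^2$. So $e$ solves \eqref{eq:lin} up to such an error, and $\|e'-e_g'\|\le C\varepsilon^2$. Therefore $\D(\sigma\nu)=\Q(g)+O(\varepsilon^3)$. Substitution in \eqref{eq:asig} finishes the proof.\qed

\section{Stability results}\label{app:stab}
\subsection{Proof of Lemma \ref{lem:nec}}
The mean of the sum of $w(\underline t_i)$ over the EVs that have left by time $\tau$ is $\E\int_0^\tau(\int w\,d\mu_z)\,dz$. By stability it equals $\hat\lambda\tau\bar w_N/2+o(\tau)$. Thus $\bar\D=1-\hat\lambda\bar w_N/a$, and $0\le\bar\D\le1$ by Lemma \ref{lem:id}. By \eqref{eq:mN},
\[
\frac\lambda{\lambda_N^D}=\hat\lambda T(m_N)=(1-\bar\D)\frac{aT(m_N)}{\bar w_N}\le1-\bar\D+CN^{-2},
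\]
as claimed.\qed

\subsection{Proof of Lemma \ref{lem:suf}}
We have $\lambda_N^D/\lambda[\nu]=\E T(\nu)/T(m_N)$, so \eqref{eq:gap} follows from Lemma \ref{lem:exp} and \eqref{eq:mN}. Put $\bar T=\E T(\nu)$. Positive recurrence implies stability, since $|\mathbf X(\tau)|$ is then tight and is dominated by the number of arrivals.

\emph{Part 1.} Let $\mathcal C_k$ be the compact set of feasible loads on the stations with at most $k$ atoms. In state $\mathbf X$, choose $\mu\in\mathcal C_k$ to maximize $\sum_jX_j\mu\{j/N\}$. By Lemma \ref{lem:down}, we may give no power to empty stations. At each station we charge a single EV.

Since $\nu/T(\nu)\in\mathcal C_k$, we have $T(\nu)\sum_jX_j\mu\{j/N\}\ge\sum_jX_j\nu\{j/N\}$. Taking means over $\nu$ shows that the maximum is at least $|\mathbf X|/(N\bar T)$. The drift of $\sum_jX_j^2$ is therefore at most $2(\hat\lambda-1/\bar T)|\mathbf X|/N$ plus a constant. Foster's criterion gives positive recurrence for $\hat\lambda<1/\bar T$.

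\emph{Part 2.} In the stationary replacement chain, removals and additions balance at every station. Hence $\E\nu=m_N$.

The rule does not use the marks of waiting EVs, so we may draw each mark at admission. The admitted marks and the number of waiting EVs then form an irreducible Markov process with bounded rates. Let $P$ be the transition matrix of the replacement chain. The function $1-T(\nu)/\bar T$ has stationary mean zero, so it equals $Pf-f$ for some function $f$ of the $k$ admitted marks. Set $f=0$ if fewer than $k$ EVs are present. Whenever $|\mathbf X|>k$, the drift of $|\mathbf X|+f$ is
\[
\hat\lambda+\frac{-1+Pf-f}{T(\nu)}=\hat\lambda-\frac1{\bar T}.
\]
Only finitely many states have $|\mathbf X|\le k$, and the jumps of $|\mathbf X|+f$ are bounded. The process is thus positive recurrent if $\hat\lambda<1/\bar T$ and transient if $\hat\lambda>1/\bar T$. In the transient case it spends a finite mean time in $\{|\mathbf X|\le k\}$. Dynkin's formula then gives $\E|\mathbf X(\tau)|/\tau\to\hat\lambda-1/\bar T>0$.\qed

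\end{document}
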